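# A Short Proof of the Loss Bound for the Gen-CUDE Denoiser

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Park and Moon (2020), which compares the neural denoiser Gen-CUDE with the best sliding-window denoiser on a finite-input, general-output (FIGO) channel. The proof consists of one pointwise comparison and one exponential-moment estimate. For every given network satisfying their accuracy assumption, it yields their inequality over its whole parameter range, and it lowers the prefactor $2(2k+1)(1/\delta+1)^M$ to $2$. It also covers a network trained on the sequence being denoised, provided training can produce only a limited number of denoising rules. Our limit is more generous than the count asserted in the original proof. That count is not valid in general, and we show that without any restriction on such training the inequality is false.

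## 1 Introduction

Recovering a discrete signal from real-valued measurements is a basic task in communication and in DNA sequencing. The *universal* approach treats the clean signal as an arbitrary sequence and assumes only that the channel is known. It asks for a loss close to that of the best sliding-window denoiser for that sequence. Weissman et al. (2005) introduced this approach for finite output alphabets, and Dembo and Weissman (2005) carried it over to FIGO channels.

Park and Moon (2020) proposed a much faster FIGO scheme, Gen-CUDE, in which a neural network predicts a quantized noisy symbol from its neighbors. Their Theorem 1 says that if the prediction is uniformly accurate, then the loss is close to the sliding-window optimum except with exponentially small probability. Their proof, the only one we know of, uses seven lemmas.

The probability in that theorem has two readings. The network can be regarded as given, or as a function of the very noise over which the probability is taken. The second reading is the one that matches the algorithm, and the original proof addresses it by counting denoising rules. We treat both.

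- **Short proof.** We prove the theorem for every given network, with better constants. One more line proves it for a network trained on the same data, whenever the count used in the original proof, or a weaker one, holds.
- **Counterexample.** With no restriction at all, the second reading is false, even for exact minimizers of the training objective. We therefore do not claim that version.
- **Replacement.** For unrestricted training, the same argument gives a valid bound in terms of the probability of near-ties.

## 2 Notations and Problem Setting

The setting is that of Park and Moon (2020). The clean sequence $x^n$ is nonrandom, with symbols in $\mathcal A=\{0,\dots,M-1\}$. We take $M\ge2$, since for $M=1$ there is nothing to prove. The observations $Y_1,\dots,Y_n$ are independent, and $Y_i$ has density $f_{x_i}$. A quantizer $Q:\mathbb R\to\mathcal A$ gives $Z_i=Q(Y_i)$ and the matrix $\mathbf\Pi(a,z)=\int_{Q^{-1}(z)}f_a$.

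**Assumption 1.** *The matrix $\mathbf\Pi$ is invertible.*

We write $\pi_a^{-1}$ for column $a$ of $\mathbf\Pi^{-1}$. The loss matrix $\mathbf\Lambda$ has entries in $[0,\Lambda_{\max}]$, with $\Lambda_{\max}>0$, and columns $\mathbf\Lambda_b$. For a row vector $\mathbf v\in\mathbb R^M$, the *Bayes response* $\mathcal B(\mathbf v)$ is a symbol $b$ minimizing $\mathbf v\mathbf\Lambda_b$, with ties broken by a fixed convention.

Put $m=2k+1$ and $N=n-2k\ge1$. A *rule* is a measurable map $g:\mathbb R^m\to\mathcal A$. Its loss and the performance target are

$$
L(g)=\frac1N\sum_{i=k+1}^{n-k}\mathbf\Lambda\big(x_i,g(Y_{i-k}^{i+k})\big),
\qquad D^k_{x^n}=\min_g\mathbb E L(g). \tag{1}
$$

As in the original proof, the average is over the positions that have a full window.

Conditional distributions refer to the following experiment. Choose one of these $N$ positions uniformly and send its clean window through a fresh copy of the channel. Call the clean center $X_0$ and the quantized noisy center $Z_0$. For a noisy window $y=y_{-k}^k$, let $c=(y_{-k}^{-1},y_1^k)$ be its context. Write $p(y)$ and $p(c)$ for the two densities, and set

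$$
\mathbf P(y)=\mathbf P(X_0\mid y),\qquad \mathbf q(c)=\mathbf P(Z_0\mid c).
$$

Almost surely every window of $Y^n$ has $p(y)>0$, and we consider only such $y$. For a nonrandom rule $g$,

$$
\mathbb E L(g)=\int p(y)\,\mathbf P(y)\mathbf\Lambda_{g(y)}\,dy. \tag{2}
$$

Hence the rule $g^\circ(y)=\mathcal B(\mathbf P(y))$ attains $D^k_{x^n}$.

## 3 Related Work

### 3.1 From DUDE to Gen-CUDE

**DUDE** (Weissman et al., 2005) counts noisy symbols in each context, inverts the channel and takes a Bayes response. **Neural DUDE** (Moon et al., 2016) and **CUDE** (Ryu and Kim, 2018) replace the counts by a network. For finite alphabets, Moon (2017) controls the dependence of a trained network on the noise through Rademacher complexity.

**Gen-DUDE** (Dembo and Weissman, 2005) estimates the distribution of a whole clean window. Its analysis quantizes that distribution and takes a union bound over the resulting rules, at the cost of a factor $(1/\delta+1)^{M^{2k+1}}$.

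**Gen-CUDE** is analyzed along the same lines by Park and Moon (2020), the work closest to ours. They compare the realized loss with the mean loss of a rounded rule, that mean with the mean loss of the unrounded rule, and the latter with the optimum. Their Lemma 7 takes a union bound over the rounded rules and bounds their number by $(1/\delta+1)^M$. However, this quantity counts the rounded vectors available at *one* window. A rule may use a different vector at every window, so the count does not apply to rules.

### 3.2 Plug-in rules and dependent sums

The tools we use are standard. Lemma 1 and the estimate (13) below are Park and Moon's, and we reprove both. The comparison (15) is the usual plug-in inequality (Devroye et al., 1996, Chapter 2), which they also use. Lemma 3 is Hoeffding's (1963) bound for finitely dependent sums, which we derive by Hölder's inequality as in Janson (2004).

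Proposition 2 combines bracketing with the margin idea from plug-in classification (Audibert and Tsybakov, 2007). Failures of other data-driven denoisers are exhibited by Ordentlich (2020), for selection by estimated loss, and by Frey et al. (2026), for a maximum-likelihood plug-in scheme.

## 4 Main Results

### 4.1 Intuition for the proof

Let $\mathbf f(y_0)=(f_a(y_0))_{a\in\mathcal A}$, let $\odot$ be the entrywise product, and define the linear map

$$
T_y(\mathbf v)=\frac{p(c)}{p(y)}\,(\mathbf v\mathbf\Pi^{-1})\odot\mathbf f(y_0). \tag{3}
$$

**Lemma 1.** $\mathbf P(y)=T_y(\mathbf q(c))$.

*Proof:* Given $X_0$, the noisy center is independent of the context. Therefore $\mathbf q(c)=\mathbf P(X_0\mid c)\mathbf\Pi$ and $p(y)\mathbf P(y)=p(c)\,\mathbf P(X_0\mid c)\odot\mathbf f(y_0)$. Eliminate $\mathbf P(X_0\mid c)$. ∎

Gen-CUDE applies the same linear map to an approximation of $\mathbf q(c)$. We regard the approximation and the subsequent rounding as a single perturbation of $\mathbf P(y)$. The rounded rule can then be compared directly with $g^\circ$, one window at a time.

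### 4.2 Algorithm Description

A feed-forward network $\mathbf p^k(\mathbf w,\cdot)$ maps contexts to probability vectors on $\mathcal A$. With $C_i=(Y_{i-k}^{i-1},Y_{i+1}^{i+k})$, Gen-CUDE obtains its parameter $\mathbf w^*$ by minimizing the cross-entropy

$$
\mathcal L(\mathbf w)=-\frac1N\sum_{i=k+1}^{n-k}\ln \mathbf p^k(\mathbf w,C_i)_{Z_i}. \tag{4}
$$

Let $\mathcal R_\delta$ move each coordinate of a vector to a nearest point of $\delta\mathbb Z\cap[0,1]$. The denoiser in Park and Moon's theorem is the rule $g_{\mathbf w^*}$, where

$$
\hat{\mathbf P}_{\mathbf w}(y)=T_y\big(\mathbf p^k(\mathbf w,c)\big),
\qquad g_{\mathbf w}(y)=\mathcal B\big(\mathcal R_\delta(\hat{\mathbf P}_{\mathbf w}(y))\big). \tag{5}
$$

### 4.3 Theoretical Analysis

Fix $\epsilon'>0$. Call $\mathbf w$ *accurate* if $\|\mathbf p^k(\mathbf w,c)-\mathbf q(c)\|_1\le\epsilon'$ for every context $c$. The hypothesis of Park and Moon is the following.

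**Assumption 2.** *The parameter $\mathbf w^*$ is accurate.*

Define

$$
\epsilon^*=\epsilon'\sum_a\|\pi_a^{-1}\|_2,
\qquad r(y)=\epsilon'\sum_a\|\pi_a^{-1}\|_2\,\frac{p(c)f_a(y_0)}{p(y)}. \tag{6}
$$

Their theorem asserts that, for every $x^n$, $\delta>0$ and $\epsilon>\Lambda_{\max}(3\epsilon^*+M\delta/2)$,

$$
\Pr\big(|L(g_{\mathbf w^*})-D^k_{x^n}|>\epsilon\big)
\le 2m\Big(\frac1\delta+1\Big)^M
\exp\Big(-\frac{2N}{m}\Big(\frac{\epsilon}{\Lambda_{\max}}-3\epsilon^*-\frac{M\delta}{2}\Big)^2\Big). \tag{7}
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and let $k\ge1$, $n>2k$, $\delta>0$ and $x^n$ be arbitrary.*

*(a) If $\mathbf w^*$ is given, that is, nonrandom or independent of $Y^n$, then for every $t>0$,*

$$
\Pr\Big(|L(g_{\mathbf w^*})-D^k_{x^n}|>\Lambda_{\max}\Big(2\epsilon^*+\frac{M\delta}2+t\Big)\Big)\le 2e^{-2Nt^2/m}. \tag{8}
$$

*In particular, (7) holds for its whole range of $\epsilon$.*

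*(b) If $\mathbf w^*$ depends on $Y^n$ in any way and $g_{\mathbf w^*}$ lies in a nonrandom set of $K$ rules, then (8) holds with prefactor $2K$. In particular, (7) holds for its whole range of $\epsilon$ whenever*

$$
K\le m\Big(\frac1\delta+1\Big)^M e^{2N(\epsilon^*)^2/m}. \tag{9}
$$

*Proof:* See Appendix A.

The proof of part (a) makes one comparison of mean losses. It does not involve the unrounded rule, a class of quantized rules or uniform convergence. It also allows $\hat{\mathbf P}_{\mathbf w}$ to leave $[0,1]^M$ and $1/\delta$ to be a non-integer. In either case rounding can move a coordinate by more than the $\delta/2$ used in the original proof.

Condition (9) is weaker than the count $K\le(1/\delta+1)^M$ on which the original proof relies. For example, a network stored in $B$ bits has $K\le2^B$. Under Assumption 2 it therefore satisfies (7), however it is trained, once $N\ge mB\ln2/(2(\epsilon^*)^2)$.

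## 5 Unrestricted Training

The results of this section are not used in proving Theorem 1. The first shows that the restriction in part (b) cannot simply be deleted.

**Proposition 1.** *Let $M=2$ and $k=1$, with Hamming loss. There are a channel, a quantizer satisfying Assumption 1, and a periodic source with the following property. Fix $0<\epsilon'\le1/10$ and $\delta$ with $1/\delta$ an odd integer. For each $n\in\{6,10,14,\dots\}$ there is a feed-forward architecture for which every parameter is accurate and (4) almost surely has a global minimizer. With probability tending to one as $n\to\infty$, every global minimizer satisfies*

$$
L(g_{\mathbf w^*})-D^1_{x^n}>1/10.
$$

*Proof:* See Appendix B.

For small $\epsilon'$ and $\delta$, the value $\epsilon=1/10$ is allowed in (7), and the right-hand side tends to zero. Thus (7) fails for large $n$. The architecture is built for this purpose and its width grows with $n$, which the original statement permits. The example says nothing against the reported experimental performance of Gen-CUDE.

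The failure comes from ties, which a trained network can break using noise from outside the window. To account for this, call a symbol $b$ *admissible at $y$* if

$$
\mathbf P(y)\big(\mathbf\Lambda_b-\mathbf\Lambda_{g^\circ(y)}\big)\le\Lambda_{\max}\big(2r(y)+M\delta/2\big). \tag{10}
$$

Let $\tau$ be the probability, under $p(y)$, that more than one symbol is admissible.

**Proposition 2.** *Under Assumptions 1 and 2, for any dependence of $\mathbf w^*$ on $Y^n$ and every $t>0$,*

$$
\Pr\big(|L(g_{\mathbf w^*})-D^k_{x^n}|>\Lambda_{\max}(\tau+t)\big)\le2e^{-2Nt^2/m}. \tag{11}
$$

*In particular, (7) holds whenever $\tau\le3\epsilon^*+M\delta/2$.*

*Proof:* See Appendix C.

## 6 Conclusion

The Gen-CUDE loss bound follows from a pointwise comparison with the optimal rule and Hoeffding's lemma. For a given network, this proves the published inequality with better constants. For a network trained on the sequence being denoised, accuracy alone is not enough, but the inequality holds if either the number of possible rules or the probability of near-ties is limited.

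# Supplementary Material

Rescaling the loss does not change Bayes responses, so we take $\Lambda_{\max}=1$ throughout.

## Appendix A: Proof of Theorem 1

**Lemma 2.** *For every nonrandom accurate $\mathbf w$,*

$$
0\le\mathbb E L(g_{\mathbf w})-D^k_{x^n}\le2\epsilon^*+M\delta/2. \tag{12}
$$

*Proof:* Fix $y$, and abbreviate $\mathbf P=\mathbf P(y)$, $\hat{\mathbf P}=\hat{\mathbf P}_{\mathbf w}(y)$ and $\mathbf V=\mathcal R_\delta(\hat{\mathbf P})$. Lemma 1, accuracy and the inequality $|\mathbf v\pi_a^{-1}|\le\|\mathbf v\|_1\|\pi_a^{-1}\|_2$ give

$$
\|\hat{\mathbf P}-\mathbf P\|_1=\big\|T_y\big(\mathbf p^k(\mathbf w,c)-\mathbf q(c)\big)\big\|_1\le r(y). \tag{13}
$$

Some grid vector $\mathbf G\in(\delta\mathbb Z\cap[0,1])^M$ has $\|\mathbf G-\mathbf P\|_1\le M\delta/2$. Indeed, let $\theta$ be the largest grid value. If no coordinate of $\mathbf P$ exceeds $\theta$, round each one. Otherwise, put $\theta$ at a coordinate that exceeds it and $0$ elsewhere, which gives distance $1-\theta<\delta\le M\delta/2$. Since $\mathbf V$ is a grid vector nearest to $\hat{\mathbf P}$,

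$$
\|\mathbf V-\mathbf P\|_1\le\|\mathbf G-\hat{\mathbf P}\|_1+\|\hat{\mathbf P}-\mathbf P\|_1\le2r(y)+M\delta/2. \tag{14}
$$

The column $\mathbf d=\mathbf\Lambda_{g_{\mathbf w}(y)}-\mathbf\Lambda_{g^\circ(y)}$ has entries in $[-1,1]$. By the definition of the two Bayes responses, $\mathbf V\mathbf d\le0\le\mathbf P\mathbf d$. Hence

$$
0\le\mathbf P\mathbf d\le(\mathbf P-\mathbf V)\mathbf d\le2r(y)+M\delta/2. \tag{15}
$$

Integrate against $p(y)$ and use (2). Each $p(c)f_a(y_0)$ is a probability density in $y$, so $\int p(y)r(y)\,dy\le\epsilon^*$, and (12) follows. ∎

**Lemma 3.** *For $k<i\le n-k$, let $\xi_i\in[0,1]$ be a nonrandom measurable function of $Y_{i-k}^{i+k}$, and put $S=\sum_i(\xi_i-\mathbb E\xi_i)$. For $t>0$, each of $\Pr(S>Nt)$ and $\Pr(S<-Nt)$ is at most $e^{-2Nt^2/m}$.*

*Proof:* Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le e^{\lambda^2/8}$ for every random variable $\xi\in[0,1]$ and real $\lambda$. Write $S=S_1+\dots+S_m$, where $S_j$ collects the $n_j$ terms with $i\equiv j\pmod m$. The terms of $S_j$ use disjoint windows and are independent. By Hölder's inequality,

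$$
\mathbb Ee^{\lambda S}\le\prod_{j=1}^m\big(\mathbb Ee^{\lambda mS_j}\big)^{1/m}
\le\prod_{j=1}^m e^{\lambda^2mn_j/8}=e^{\lambda^2mN/8}.
$$

Apply Markov's inequality with $\lambda=\pm4t/m$. ∎

**Proof of Theorem 1:** For a nonrandom accurate $\mathbf w$, Lemma 3 gives $|L(g_{\mathbf w})-\mathbb EL(g_{\mathbf w})|\le t$ except with probability at most $2e^{-2Nt^2/m}$. Together with Lemma 2, this is (8). If $\mathbf w^*$ is independent of $Y^n$, condition on it.

In case (b), take a union bound over those of the $K$ rules that equal $g_{\mathbf w}$ for some accurate $\mathbf w$. They form a nonrandom set containing $g_{\mathbf w^*}$.

To obtain (7), put $s=\epsilon-3\epsilon^*-M\delta/2>0$ and $t=s+\epsilon^*$. Since $t^2\ge s^2+(\epsilon^*)^2$, condition (9) gives

$$
2Ke^{-2Nt^2/m}\le2m(1/\delta+1)^Me^{-2Ns^2/m}.
$$

For (a), use $K=1$, which always satisfies (9). ∎

## Appendix B: Proof of Proposition 1

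**Source and channel.** Let $x^n=00110011\cdots$. Let $f_0$ be uniform on $[-1,1]$, let $f_1$ be uniform on $[0,2]$, and let $Q(y)=\mathbf 1\{y>1\}$. The densities are linearly independent, and

$$
\mathbf\Pi=\begin{pmatrix}1&0\\1/2&1/2\end{pmatrix},\qquad
\mathbf\Pi^{-1}=\begin{pmatrix}1&0\\-1&2\end{pmatrix}.
$$

Since $4$ divides $N$, the clean windows $001,011,110,100$ are equally frequent. Thus $X_0$ is uniform and independent of the context, and $\mathbf q(c)=(3/4,1/4)$. We use this version of $\mathbf q$ on contexts of density zero as well. With probability $1/2$ the noisy center lies in $[0,1]$, where the posterior is $(1/2,1/2)$. Elsewhere it determines $X_0$. Hence $D^1_{x^n}=1/4$.

**Network.** Let $\phi_{\mathbf w}:\mathbb R\to[0,1]$ be a ReLU network with one hidden layer of $n$ units, followed by clipping to $[0,1]$. By piecewise linear interpolation, it can take any prescribed values in $[0,1]$ at $n$ distinct points. With $\eta=\epsilon'/6$ and $\sigma(v)=1/(1+e^{-v})$, set $\mathbf p^1(\mathbf w,c)=(1-u,u)$, where

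$$
u=\sigma\Big(-\ln3+\eta\big[10\phi_{\mathbf w}(y_{-1})+2\phi_{\mathbf w}(y_1)-1\big]\Big). \tag{16}
$$

The bracket lies in $[-1,11]$ and $\sigma$ is $1/4$-Lipschitz, so $|u-1/4|\le3\eta=\epsilon'/2$. Every $\mathbf w$ is therefore accurate, and $1/5\le u\le3/10$.

**Minimizers.** The $Y_j$ are almost surely distinct. The objective is then a continuous function of the values $h_j=\phi_{\mathbf w}(Y_j)$, which range over all of $[0,1]^n$, so it attains its minimum. Let $u_i$ be the value of (16) at position $i$. For $1\le j\le n-2$,

$$
\frac N\eta\,\frac{\partial\mathcal L}{\partial h_j}=10(u_{j+1}-Z_{j+1})+2(u_{j-1}-Z_{j-1}),
$$

in which the second term is absent for $j\le2$. The first term has absolute value at least $2$, and the second at most $8/5$. So throughout the cube, the derivative is positive if $Z_{j+1}=0$ and negative if $Z_{j+1}=1$. Every global minimizer thus has

$$
h_j=Z_{j+1},\qquad 1\le j\le n-2.
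$$

**Loss.** Suppose $2\le i\le n-3$ and $Y_i\in[0,1]$. Then $Z_i=0$, so the bracket in (16) equals $2Z_{i+2}-1$. Consequently $u_i>1/4$ if $Z_{i+2}=1$, and $u_i<1/4$ otherwise.

At this window $p(c)/p(y)=2$ and $\mathbf f(y_0)=(1/2,1/2)$, so $\hat{\mathbf P}_{\mathbf w^*}=(1-2u_i,2u_i)$. Because $1/\delta$ is odd, $1/2$ lies midway between adjacent grid values. Rounding therefore keeps each coordinate on its own side of $1/2$, and the denoiser outputs $Z_{i+2}$.

An error thus occurs on the event $E_i=\{Y_i\in[0,1],\ Z_{i+2}\ne x_i\}$. Since $x_{i+2}=1-x_i$, this event has probability $1/2$ when $x_i=1$ and $1/4$ when $x_i=0$. The events $E_i$ and $E_j$ are independent for $|i-j|>2$. By Chebyshev's inequality,

$$
L(g_{\mathbf w^*})\ge\frac1N\sum_{i=2}^{n-3}\mathbf 1_{E_i}\longrightarrow\frac38
\quad\text{in probability}.
$$

The lower bound is the same for all global minimizers, and $3/8-1/4>1/10$. ∎

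## Appendix C: Proof of Proposition 2

Let $\ell^-(a,y)$ and $\ell^+(a,y)$ be the minimum and maximum of $\mathbf\Lambda(a,b)$ over the symbols $b$ admissible at $y$. These functions are nonrandom. Put

$$
L^\pm=\frac1N\sum_{i=k+1}^{n-k}\ell^\pm(x_i,Y_{i-k}^{i+k}).
$$

The symbol $g^\circ(y)$ is admissible, and by (15) so is $g_{\mathbf w}(y)$ for every accurate $\mathbf w$. Hence

$$
L^-\le L(g_{\mathbf w^*})\le L^+,\qquad \mathbb EL^-\le D^k_{x^n}\le\mathbb EL^+.
$$

The functions $\ell^\pm$ take values in $[0,1]$ and agree wherever only one symbol is admissible, so $\mathbb EL^+-\mathbb EL^-\le\tau$. The event in (11) therefore implies $L^+>\mathbb EL^++t$ or $L^-<\mathbb EL^--t$. Lemma 3 bounds the probability of each by $e^{-2Nt^2/m}$, which proves (11). If $\tau\le3\epsilon^*+M\delta/2$, taking $t=\epsilon-3\epsilon^*-M\delta/2$ gives (7). ∎
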